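\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}
\usepackage{enumerate}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\emb}{\operatorname{emb}}

\begin{document}

\title{Influences, noise and short cycles in random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
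Fix $d\geq3$ and $s\in(0,1)$. Take a $d$-regular graph on $n$ vertices, keep each edge with probability $s$, and pair the freed half-edges at random. We ask how much the isomorphism class of the new graph remembers of the old one as $n\to\infty$.

For the pairing model of random regular graphs we first prove a variance bound in terms of influences, in the spirit of Talagrand's, conditionally on the numbers of short cycles. The same argument shows that a graph property is noise sensitive if and only if it is asymptotically independent of these numbers.

Our main result treats all graph properties at once, and it has a sharp threshold. Start from any graph which has $O(j^2(d-1)^j)$ cycles of each length $j$ and no two cycles in a connected subgraph of bounded size. If $s<1/(d-1)$, then up to isomorphism the new graph is contiguous to the pairing model, and its likelihood ratio is asymptotically an explicit function of the short cycle counts. If $s>1/(d-1)$, then the two laws are asymptotically singular for every starting graph.
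\end{abstract}

\section{Introduction and statement of results}

\subsection{Statement of the main results}

Fix $d\geq3$, and let $n$ run through an infinite set of integers for which $N=dn$ is even. Attach $d$ half-edges to each of $n$ vertices. Let $\Omega=\Omega_n$ be the set of partitions of the half-edges into $m=N/2$ pairs, and let $\mu$ be the uniform measure on $\Omega$. A pairing $M\in\Omega$ is a $d$-regular graph, where loops and multiple edges are allowed. We write $[M]$ for its isomorphism class. A function of $[M]$ is called a \emph{graph parameter}, and an event determined by $[M]$ is called a \emph{graph property}.

Let $X_j(M)$ be the number of cycles of length $j$. Under $\mu$, any fixed number of the $X_j$ converge in law to independent Poisson variables with means
\[
 \lambda_j=(d-1)^j/(2j).
\]
Conditioning on $X_1=X_2=0$ gives the uniform simple $d$-regular graph (see \cite{Bollobas,Wormald}).

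For a function $f$ of independent variables, let $\Delta_if$ be $f$ minus its average over the $i$th variable. The Efron--Stein inequality \cite{ES} says that $\Var(f)\leq\sum_i\|\Delta_if\|_2^2$. Talagrand \cite{Talagrand} gained a logarithmic factor for Bernoulli variables. Kiss extended his argument to all finite spaces:

\begin{thm}[Theorem 1.3 of \cite{Kiss}]\label{thm:kiss}
Let $f$ be a function of finitely many i.i.d.\ variables, each value of which has probability at least $p_{min}>0$. Then, with a universal constant $K$,
\[
 \Var(f)\leq K\log(1/p_{min})\sum_i\frac{\|\Delta_if\|_2^2}{\log(e\|\Delta_if\|_2/\|\Delta_if\|_1)}.
\]
\end{thm}

The factor $\log(1/p_{min})$ cannot be removed \cite{Kiss}, and for sparse random graphs it is of order $\log n$. The same difficulty appears for pairings. Let $M$ have law $\mu$. Obtain $M'$ by choosing two of its pairs at random and pairing their four half-edges again uniformly. The \emph{total influence} of $f:\Omega\to\mathbb R$ is
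\[
 I(f)=\frac m2\,\E\big(f(M)-f(M')\big)^2 .
\]
The indicator of $\{X_3>0\}$ has variance bounded away from zero and bounded total influence. So no logarithmic gain holds in general. Our first result says that, for bounded graph parameters, short cycles are the only obstruction.

For $s\in(0,1)$ and $M\in\Omega$, define the \emph{rewired graph} $M^s$ as follows. Keep each pair of $M$ independently with probability $s$, and pair all the remaining half-edges uniformly at random. We write $f_k=\E_\mu[f\mid X_1,\ldots,X_k]$.

\begin{thm}\label{thm:infl}
There is a constant $K=K(d)$ such that, for all $n$, all $k\geq1$ and every graph parameter $f:\Omega\to[0,1]$,
\begin{equation}\label{eq:var}
 \Var(f)-\Var(f_k)\leq\frac{2I(f)}{k}+\frac{Kk^2(d-1)^k}{n}.
\end{equation}
Moreover, if $M$ has law $\mu$, then for every $s\in(0,1)$
\begin{equation}\label{eq:noise}
 0\leq\E\big[(f-f_k)(M)\,(f-f_k)(M^s)\big]\leq e^{-(1-s)k/3}+\frac{Kk^2(d-1)^k}{n}.
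\end{equation}
\end{thm}

With $k=\lfloor\frac12\log_{d-1}n\rfloor$, inequality \eqref{eq:var} shows that a graph property of total influence $o(\log n)$ is determined by $X_1,\ldots,X_k$ outside a set of measure $o(1)$.

Following \cite{BKS}, we call a sequence $f^{(n)}$ \emph{noise sensitive} if $\Cov(f^{(n)}(M),f^{(n)}(M^s))\to0$ for every fixed $s\in(0,1)$.

\begin{cor}\label{cor:ns}
A sequence of graph parameters $f^{(n)}:\Omega_n\to[0,1]$ is noise sensitive if and only if $\Var(f^{(n)}_k)\to0$ for every fixed $k$.
\end{cor}

These statements concern a random starting graph and one property chosen in advance. Our main result allows a deterministic starting graph, and a property chosen with full knowledge of that graph.

Let $\G_k$ be the set of pairings in which no connected subgraph with at most $k$ edges has more edges than vertices. We call a sequence $M_n\in\Omega_n$ \emph{tame} if it satisfies two conditions. First, for every $k$ we have $M_n\in\G_k$ for all large $n$. Second, there is a constant $A$ such that every $M=M_n$ satisfies
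\begin{equation}\label{eq:tame}
 X_j(M)\leq Aj^2(d-1)^j\qquad\text{for all }j\geq1 .
\end{equation}
Typical regular graphs satisfy both conditions (see Lemma \ref{lem:typical}), and neither requires any expansion. With independent binomial and Poisson variables in the numerator, put
\[
 q_j(x,x')=\frac{\Prob\big(\Bin(x,s^j)+\Poi(\lambda_j(1-s^j))=x'\big)}{\Prob\big(\Poi(\lambda_j)=x'\big)} .
\]

\begin{thm}\label{thm:main}
Fix $d\geq3$ and $s\in(0,1)$, and let $M_n\in\Omega_n$ be a deterministic sequence.
\begin{enumerate}[(i)]
\item Suppose that $s<1/(d-1)$ and that $(M_n)$ is tame. Then
\begin{equation}\label{eq:main}
 \lim_{k\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P}\left|\Prob(M_n^s\in\mathcal P)-\int_{\mathcal P}\prod_{j=1}^kq_j\big(X_j(M_n),X_j(M)\big)\,\mu(dM)\right|=0,
\end{equation}
where the supremum is over all graph properties. Furthermore, for every sequence of graph properties $\mathcal P_n$,
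\begin{equation}\label{eq:contig}
 \Prob(M_n^s\in\mathcal P_n)\to0\quad\text{if and only if}\quad\mu(\mathcal P_n)\to0 .
\end{equation}
\item Suppose that $s>1/(d-1)$, and let $(M_n)$ be arbitrary. Then there are graph properties $\mathcal P_n$ with $\Prob(M_n^s\in\mathcal P_n)\to1$ and $\mu(\mathcal P_n)\to0$.
\end{enumerate}
\end{thm}

Two sequences of laws related as in \eqref{eq:contig} are called \emph{contiguous}. Two sequences related as in (ii) are called \emph{asymptotically singular}. Formula \eqref{eq:main} says that, given its short cycle counts, the rewired graph is asymptotically a uniform pairing up to isomorphism.

\begin{rem}
In case (i), contiguity shows that $M_n^s$ is simple with probability bounded away from zero. Conditioned on being simple, it has with high probability every property that the uniform simple $d$-regular graph has with high probability. For example, it is Hamiltonian \cite{RW}, and its nontrivial eigenvalues are at most $2\sqrt{d-1}+o(1)$ in absolute value \cite{Friedman}. This holds even if the tame graphs $M_n$ are bipartite or disconnected. For cubic graphs one may keep $49\%$ of the edges.
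\end{rem}

\begin{rem}
It is essential to forget the labels, since the labelled graphs $M_n$ and $M_n^s$ share linearly many edges. We make no claim about the critical value $s=1/(d-1)$.
\end{rem}

\subsection{Background and further motivation for Theorem \ref{thm:main}}

Friedgut \cite{Friedgut} and Bourgain and Kalai \cite{BK} showed that symmetry can yield much more than general bounds such as Theorem \ref{thm:kiss}. In a sparse Erd\H{o}s--R\'enyi graph, the numbers of small trees and of short cycles both fluctuate, and both are partly preserved by noise. In a regular graph the numbers of small trees are almost deterministic. Theorem \ref{thm:infl} is a consequence of this rigidity.

The role of short cycles in contiguity goes back to the small subgraph conditioning method of Robinson and Wormald \cite{RW} and Janson \cite{Janson}; see also \cite{Wormald}. That method treats one model at a time, through a precise second moment calculation. Theorem \ref{thm:main} needs no such calculation, since its hypotheses concern only the cycles of the starting graph. Ganguly and Pal \cite{GP} described how cycle counts evolve under a related dynamics. Kunisky and Yu \cite{KY} and Yu \cite{Yu} studied the computational difficulty of distinguishing noisy random lifts from random regular graphs. In Theorem \ref{thm:main} there is no restriction on the test.

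Another motivation is the problem of deciding whether two unlabelled graphs are correlated. For Erd\H{o}s--R\'enyi graphs it was studied by Wu, Xu and Yu \cite{WXY}, Ding and Du \cite{DD}, Mao, Wu, Xu and Yu \cite{MWXY}, and Feng \cite{Feng}. There, two kinds of test compete: one looks for a dense common subgraph, and the other compares tree counts. For regular graphs Theorem \ref{thm:main} gives the threshold, which to our knowledge had not been determined.

\begin{cor}\label{cor:pair}
Let $M$ and $\widetilde M$ be independent with law $\mu$. The laws of $([M],[M^s])$ and $([M],[\widetilde M])$ are contiguous if $s<1/(d-1)$, and asymptotically singular if $s>1/(d-1)$.
\end{cor}

Here is an outline of the proofs. Theorem \ref{thm:infl} combines two known devices. One is the removal of leaves from subgraph counts in a regular graph (see e.g.\ \cite{BF}). The other is the local-to-global argument of Kaufman and Oppenheim \cite{KO} and Alev and Lau \cite{AL}. Part (ii) of Theorem \ref{thm:main} uses a dense common subgraph, as in \cite{WXY,DD}.

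Most of the work goes into part (i). We show that the tree components of subcritical percolation have asymptotically the same law, in total variation, on all graphs satisfying \eqref{eq:tame}. A finite-dimensional limit theorem is not enough, because the number of tree types that occur grows with $n$. We therefore take a Fourier transform in the small types only, and keep the large types as formal variables in a Banach algebra. A cluster expansion then shows that the laws for two graphs differ, after a fixed smoothing, by convolution with a tight complex measure of mass one. Such a convolution has a negligible effect. Helmuth, Jenssen and Perkins \cite{HJP} previously used cluster expansions to isolate the contribution of short cycles to a numerical partition function.

\section{Proof of Theorem \ref{thm:infl}}

We begin with two standard first moment bounds.

\begin{lem}\label{lem:typical}
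We have $\E_\mu X_j\leq(d-1)^j/j$, so \eqref{eq:tame} fails with probability at most $2/A$. Also, $\mu(\G_k^c)\leq Kk^2(d-1)^k/n$ for some $K=K(d)$.
\end{lem}

\begin{proof}
For $j\leq n$ we have $\E_\mu X_j=\lambda_j\prod_{i=0}^{j-1}\frac{d(n-i)}{N-1-2i}$. The first factor of the product is at most $2$, and the others are at most $1$. Markov's inequality gives the statement about \eqref{eq:tame}.

For the last claim we may assume that $k\leq\log_{d-1}n$. A minimal connected graph with more edges than vertices consists of a path and two further edges, one from each end to a vertex of the path. With $j$ edges there are at most $j^2$ such shapes. Each has expected number $O((d-1)^j/n)$. Now sum over $j\leq k$.
\end{proof}

In the rest of this section we assume that $k\leq m-2$, since otherwise Theorem \ref{thm:infl} is trivial for large $K$. Let $V_k\subset L^2(\mu)$ be the span of the functions $\mathbf 1\{B\subset M\}$, where $B$ is a set of $k$ disjoint pairs. This space is invariant under all permutations of the half-edges. Hence the orthogonal projection $P_k$ onto $V_k$ maps graph parameters to graph parameters.

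\subsection{Graph parameters of low degree}

\begin{lem}\label{lem:low}
On the set $\G_k$, every graph parameter $h\in V_k$ is a function of $X_1,\ldots,X_k$.
\end{lem}

\begin{proof}
Let $\emb(H)=\emb(H,M)$ count the embeddings of a graph $H$ in $M$ which are injective on vertices and on half-edges. Averaging over all relabellings shows that $h$ is a linear combination of functions $\emb(H)$ in which $H$ has at most $k$ edges.

An isolated vertex of $H$ contributes only a constant factor. Suppose that $v$ has degree one in $H$, with neighbour $u$. Given an embedding of $H-v$, choose an unused half-edge at the image of $u$. Its partner lies either at a new vertex or at the image of some vertex $w$ of $H-v$. Therefore
\[
 \big(d-\deg_{H-v}(u)\big)\emb(H-v)=\emb(H)+\sum_w\emb(H_{v=w}),
\]
where $H_{v=w}$ is obtained by identifying $v$ with $w$. By induction on the number of vertices, we only need graphs $H$ with at most $k$ edges and all degrees at least two.

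On $\G_k$ such an $H$ has no embedding unless it is a disjoint union of cycles. Moreover, on $\G_k$ two distinct cycles of total length at most $k$ are vertex disjoint. So if $H$ has $r_j$ cycles of length $j$, then $\emb(H)=\prod_j(2j)^{r_j}X_j(X_j-1)\cdots(X_j-r_j+1)$ there.
\end{proof}

\subsection{Functions of high degree}

Let $\mathcal H_i$ be the $L^2$ space of the uniform measure on sets of $i$ disjoint pairs, so that $\mathcal H_m=L^2(\mu)$. Let $D:\mathcal H_{i+1}\to\mathcal H_i$ average over the ways of adding one pair. Its adjoint $D^*$ averages over the ways of removing one pair. A function $f$ is orthogonal to $V_k$ if and only if $D^{m-k}f=0$. Given the pairs that were kept, the old and new pairings are independent uniform completions. Hence
\begin{equation}\label{eq:forms}
 I(f)=m\big(\|f\|_2^2-\|D^2f\|_2^2\big),\qquad
 \E\big[f(M)f(M^s)\big]=\sum_{l=0}^m\Prob\big(\Bin(m,1-s)=l\big)\|D^lf\|_2^2 .
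\end{equation}
Denote the last expression by $S_s(f)$. It is the square of a seminorm, and $S_s(f)\leq\|f\|_2^2$.

\begin{lem}\label{lem:high}
If $f$ is orthogonal to $V_k$, then $I(f)\geq\frac k2\|f\|_2^2$ and $S_s(f)\leq2e^{-(1-s)k/3}\|f\|_2^2$.
\end{lem}

\begin{proof}
Let $1\leq i\leq m-2$ and $g\in\mathcal H_i$. Expanding the square gives
\[
 \|D^*g\|_2^2=\frac1{i+1}\|g\|_2^2+\frac i{i+1}\,\E\big[g(B\cup\{e\})\,g(B\cup\{e'\})\big].
\]
Here $B$ is a uniform set of $i-1$ disjoint pairs, and $e,e'$ are two further disjoint pairs chosen uniformly. The disjointness graph on the pairs of an $r$-element set has eigenvalues $\binom{r-2}2$, $-(r-3)$ and $1$. Apply this with $r=N-2i+2$, and put $\gamma_i=1/\binom{N-2i}2$. The expectation is then at most $\|Dg\|_2^2+\gamma_i(\|g\|_2^2-\|Dg\|_2^2)$, so
\begin{equation}\label{eq:updown}
 \|g\|_2^2-\|D^*g\|_2^2\geq\frac i{i+1}(1-\gamma_i)\big(\|g\|_2^2-\|Dg\|_2^2\big).
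\end{equation}

Put $c_{k+1}=1$ and $c_{i+1}=\frac i{i+1}(1-\gamma_i)c_i$. We claim that $\|Dg\|_2^2\leq(1-c_i)\|g\|_2^2$ whenever $k<i\leq m-1$, $g\in\mathcal H_i$ and $D^{i-k}g=0$. This is clear for $i=k+1$. Suppose it holds for $i$, and let $g\in\mathcal H_{i+1}$ satisfy $D^{i+1-k}g=0$. Applying \eqref{eq:updown} to $Dg$, we get
\[
 \|Dg\|_2^2=\langle g,D^*Dg\rangle\leq(1-c_{i+1})^{1/2}\|g\|_2\|Dg\|_2 .
\]
This proves the claim.

Since $\sum_i\gamma_i\leq\sum_{l\geq2}1/\binom{2l}2<\frac12$, all these $c_i$ are at least $k/(2m)$. Therefore $\|D^lf\|_2^2\leq(1-\frac k{2m})^{l-1}\|f\|_2^2$ for every $l$. The case $l=2$ gives the bound on $I(f)$. Averaging over $l$ in \eqref{eq:forms} gives $S_s(f)\leq2(1-\frac{(1-s)k}{2m})^m\|f\|_2^2$, which implies the second bound.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:infl}}

The transition operator of $M\mapsto M'$ is a linear combination of the identity and the sum of all transpositions of half-edges. It is self-adjoint and preserves $V_k$, so
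\[
 I(f)\geq I(f-P_kf)\geq\tfrac k2\|f-P_kf\|_2^2 .
\]
By Lemma \ref{lem:low}, $P_kf$ agrees on $\G_k$ with a function of $X_1,\ldots,X_k$. Truncate that function to $[0,1]$. Since $f_k$ approximates $f$ at least as well, $\|f-f_k\|_2^2\leq\|f-P_kf\|_2^2+\mu(\G_k^c)$. With Lemma \ref{lem:typical} this proves \eqref{eq:var}.

Now let $g=f-f_k$. Let $\mathcal B$ be the $\sigma$-algebra whose atoms are the level sets of $(X_1,\ldots,X_k)$ inside $\G_k$ and the single points outside $\G_k$. By Lemma \ref{lem:low}, $P_kg$ is $\mathcal B$-measurable. Also $|g|\leq1$, and $g$ has integral zero over each full level set. It follows that
\[
 \|P_kg\|_2^2\leq\|\E[g\mid\mathcal B]\|_2^2\leq\|\E[g\mid\mathcal B]\|_1\leq2\mu(\G_k^c).
\]
As $\|g\|_2^2\leq\frac14$, Lemma \ref{lem:high} gives
\[
 S_s(g)\leq2S_s(g-P_kg)+2\|P_kg\|_2^2\leq e^{-(1-s)k/3}+4\mu(\G_k^c),
\]
and \eqref{eq:noise} follows.\qed

\medskip
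From now on $F$ denotes the spanning subgraph formed by the kept pairs, which we also call \emph{open} edges. Thus $F$ is bond percolation with parameter $s$. Let $Y=(Y_j)_{j\geq1}$ be its cycle counts. For $y=(y_j)$ put
\[
 b_k(M,y)=\prod_{j\leq k}\Prob\big(\Bin(X_j(M),s^j)=y_j\big).
\]

\begin{proof}[Proof of Corollary \ref{cor:ns}]
We omit the index $n$. The covariance equals $S_s(f-\E f)$, which is at most $2\Var(f_k)+2S_s(f-f_k)$. Letting $n\to\infty$ and then $k\to\infty$ in \eqref{eq:noise} proves sufficiency.

Conversely, suppose that the covariance tends to zero. It equals $\Var(\E[f\mid F])$, so $f$ is asymptotically uncorrelated with each event $\{Y_j=y_j,\ j\leq k\}$. For $M\in\G_{2k}$ this event has conditional probability $b_k(M,y)$. Regard $f_k-\E f$ as a function on $\mathbb Z_{\geq0}^k$, and let $\psi$ be a pointwise subsequential limit. With independent $\zeta_j\sim\Poi(\lambda_j)$, we obtain
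\[
 \E\Big[\psi(\zeta)\prod_{j\leq k}\binom{\zeta_j}{y_j}s^{jy_j}(1-s^j)^{\zeta_j-y_j}\Big]=0\qquad\text{for all }y.
\]
Multiply by $\prod_jt_j^{y_j}$, where $t\in[0,1]^k$, and sum over $y$. This shows that the entire function $u\mapsto\E[\psi(\zeta)\prod_ju_j^{\zeta_j}]$ vanishes on $\prod_j[1-s^j,1]$. Hence $\psi=0$, and $\Var(f_k)\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Until the proof of part (ii) we assume that $s<1/(d-1)$. The letter $K$ denotes constants which depend only on $d$, $s$ and $A$. For a complex measure on a countable set, $\|\cdot\|_1$ is its $\ell^1$ norm. We write $|H|$ for the number of vertices of a graph $H$.

Let $\mathcal T$ be the set of isomorphism types of finite trees with at least one edge and maximum degree at most $d$. The \emph{census} of a graph is the vector, indexed by $\mathcal T$, which counts its components of each type. Isolated vertices and components containing a cycle are not recorded.

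Call $(G,W)$ \emph{$A$-admissible} if $G\in\Omega_n$ satisfies \eqref{eq:tame} and $W$ is a set of at most $A$ vertices. Let $P_{G,W}$ be the law of the census of percolation on $G-W$. Our first aim is the following.

\begin{prop}\label{prop:census}
For each $A$, we have $\|P_{G,W}-P_{G',W'}\|_1\to0$ as $n\to\infty$, uniformly over $A$-admissible $(G,W)$ and $(G',W')$ with $G,G'\in\Omega_n$.
\end{prop}

\subsection{A smoothing lemma}

For a finitely supported $v\in\mathbb Z^{\mathcal T}$ put $|v|=\sum_T|T||v_T|$, and let $\delta_v$ be the unit mass at $v$. For each $R$ there are only finitely many $v$ with $|v|\leq R$.

\begin{lem}\label{lem:shift}
Fix $A$ and $R$. Then $\|\kappa*P_{G,W}-P_{G,W}\|_1\to0$, uniformly over $A$-admissible $(G,W)$ and over complex measures $\kappa$ with
\[
 \sum_v\kappa(v)=1,\qquad\sum_v(1+|v|)\,|\kappa(v)|\leq R .
\]
\end{lem}

\begin{proof}
Write $P=P_{G,W}$, and first let $v$ be the unit vector of a type $T$. By \eqref{eq:tame}, all but a bounded number of vertices have a neighbourhood of radius $|T|$ which is a tree and avoids $W$. So $G-W$ contains linearly many induced copies of $T$ at mutual distance at least two.

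Call a copy \emph{active} if all edges leaving it are closed, and its own edges are either all open or all closed. The copies are active independently, with probability bounded below. Condition on the set of active copies and on all edges that are not inside them. If there are $r$ active copies, the census is now a fixed vector plus $\Bin(r,p_T)\,v$, for a constant $p_T\in(0,1)$. This binomial law and its translate by one are at distance $O(r^{-1/2})$. Hence $\|\delta_v*P-P\|_1\to0$.

By the triangle inequality the same holds for every fixed $v$. Finally, for every $R'$,
\[
 \|\kappa*P-P\|_1\leq R\max_{|v|\leq R'}\|\delta_v*P-P\|_1+2R/R'.\qedhere
\]
\end{proof}

\subsection{A cluster expansion}

Let $\Gamma$ be a graph of maximum degree at most $d$. A \emph{polymer} is a finite nonempty connected set of vertices. Two polymers \emph{touch} if they intersect or are joined by an edge. For a tuple $\mathbf U=(U_1,\ldots,U_r)$ of polymers, form the graph on $\{1,\ldots,r\}$ in which $i$ and $j$ are adjacent when $U_i$ and $U_j$ touch. Let $t(\mathbf U)$ be the number of its spanning trees. Let $\varphi(\mathbf U)$ be the sum of $(-1)^{\#\text{edges}}$ over its connected spanning subgraphs.

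We use the following standard form of the criterion of Koteck\'y and Preiss \cite{KP}, together with Penrose's tree bound; see \cite{FP}.

\begin{lem}\label{lem:KP}
We have $|\varphi(\mathbf U)|\leq t(\mathbf U)$. Suppose that $a>0$ and that the numbers $u(U)\geq0$ satisfy $\sum_{U\ni v}u(U)e^{a|U|}\leq a/(d+1)$ for every vertex $v$. Then, for every polymer $U_1$,
\begin{equation}\label{eq:pinned}
 \sum_{r\geq1}\frac1{(r-1)!}\sum_{U_2,\ldots,U_r}t(\mathbf U)\prod_{i=2}^ru(U_i)\leq e^{a|U_1|}.
\end{equation}
If moreover $\Gamma$ is finite and $|w(U)|\leq u(U)$ for all $U$, then
\begin{equation}\label{eq:mayer}
 \sum_{\mathcal U}\prod_{U\in\mathcal U}w(U)=\exp\Big(\sum_{r\geq1}\frac1{r!}\sum_{U_1,\ldots,U_r}\varphi(\mathbf U)\prod_{i=1}^rw(U_i)\Big),
\end{equation}
where $\mathcal U$ runs over the sets of pairwise non-touching polymers.
\end{lem}

Formula \eqref{eq:mayer} is an identity between absolutely convergent power series in the $w(U)$. It therefore also holds in any commutative Banach algebra with unit, provided that $\|w(U)\|\leq u(U)$.

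\subsection{Comparison with the regular tree}

Let $\T$ be the $d$-regular tree, with a root $o$. Let $\xi_0,\xi_1,\ldots$ be independent copies of the size of the open cluster of $o$. Since $s(d-1)<1$, they have an exponential moment. In any graph of maximum degree at most $d$, the size of the union of the clusters of $j+1$ given vertices is stochastically dominated by $\xi_0+\cdots+\xi_j$.

Fix $\sigma\in(s,1/(d-1))$. Choose $a\in(0,1)$ with $s\,\E e^{4a\xi_0}<\sigma$, and put $\alpha=a/(d+1)$. For $\delta\in(0,1)$ and an integer $L\geq2$, define the nondecreasing functions
\[
 \eta(x)=\delta+2\cdot\mathbf 1\{x>L\},\qquad g(x)=\eta(x)e^{3ax},\qquad h(x)=\eta(x)e^{4ax}.
\]
By dominated convergence we can fix $\delta$ so small and $L$ so large that
\begin{equation}\label{eq:choice}
 \sum_{j\geq0}s^j\sigma^{-j-1}\,\E h(\xi_0+\cdots+\xi_j)\leq\alpha .
\end{equation}
In particular $\E h(\xi_0)\leq\alpha$. All these choices depend only on $d$ and $s$.

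Call $T\in\mathcal T$ \emph{small} if $|T|\leq L$, and \emph{large} otherwise. For each large $T$ let $z_T$ be a formal variable. Let $\mathcal A$ be the commutative Banach algebra of power series in these variables with finite norm
\[
 \Big\|\sum_vc_vz^v\Big\|=\sum_v|c_v|e^{a|v|}.
\]
For each of the finitely many small $T$, let $z_T$ be a complex variable. Let $\mathcal D$ be the polydisc on which $|z_T-1|<\delta$ for all small $T$. For a component $C$ of type $T\in\mathcal T$ put $z_C=z_T$. For any other component put $z_C=1$. The generating function of $P_{G,W}$ is
\[
 Z_{G,W}=\E\prod_Cz_C\in\mathcal A,
\]
where the product is over the components of percolation on $G-W$. The next lemma is the main step of the proof.

\begin{lem}\label{lem:key}
There is a function $\Psi:\mathcal D\to\mathcal A$, depending only on $d$ and $s$, with the following property. For every $n$ and every $A$-admissible $(G,W)$, there is an analytic function $\Lambda_{G,W}:\mathcal D\to\mathcal A$ such that
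\[
 Z_{G,W}=\exp\Lambda_{G,W}\qquad\text{and}\qquad\|\Lambda_{G,W}-n\Psi\|\leq K\quad\text{on }\mathcal D .
\]
\end{lem}

\begin{proof}
For percolation on a graph $\Gamma$ of maximum degree at most $d$, and for a polymer $U$, let $E_U$ be the event that $U$ is a union of components which are trees (isolated vertices included). Put
\[
 w_\Gamma(U)=\E\Big[\mathbf 1_{E_U}\prod_{C\subset U}(z_C-1)\Big],\qquad
 \bar w_\Gamma(U)=\E\Big[\mathbf 1_{E_U}\prod_{C\subset U}\eta(|C|)e^{a|C|}\Big].
\]
On $\mathcal D$ we have $\|w_\Gamma(U)\|\leq\bar w_\Gamma(U)$. The quantities inside the expectations depend only on the edges incident with $U$, so they are independent for non-touching polymers.

Expand $\prod_C(1+(z_C-1))$, and split the union of the chosen components into its connected pieces in $G-W$. Components with a cycle contribute nothing, because they have $z_C=1$. This identifies $Z_{G,W}$ with the left-hand side of \eqref{eq:mayer} for the weights $w_{G-W}$.

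\medskip
\textbf{Step 1} We verify the convergence condition. Let $\Gamma$ be finite and let $S$ be a set of vertices. Put
\[
 Q(\Gamma,S)=\E\sum_{\mathcal F}\prod_{C\in\mathcal F}g(|C|).
\]
Here $\mathcal F$ runs over the families of components, possibly empty, such that every connected piece in $\Gamma$ of their union meets $S$. We claim that
\begin{equation}\label{eq:Q}
 Q(\Gamma,S)\leq(1+\alpha)^{|S|}.
\end{equation}
This is clear when $S$ is empty. Otherwise we use induction on $|\Gamma|$. Choose $v\in S$ and condition on its component $C$. What remains is percolation on $\Gamma-C$. Families without $C$ contribute at most $(1+\alpha)^{|S|-1}$. If $C$ is deleted from a family which contains it, then each remaining piece meets $S\setminus C$ or the set of neighbours of $C$. So these families contribute at most
\[
 g(|C|)(1+\alpha)^{|S|-1+d|C|}\leq h(|C|)(1+\alpha)^{|S|-1}.
\]
Since $\E h(|C|)\leq\E h(\xi_0)\leq\alpha$, this proves \eqref{eq:Q}.

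The estimate for the families containing $C$, with $S=\{v\}$, also gives
\begin{equation}\label{eq:KPcond}
 \sum_{U\ni v}\bar w_\Gamma(U)e^{2a|U|}\leq\alpha .
\end{equation}
By exhausting $\T$ with balls, we get \eqref{eq:KPcond} for $\Gamma=\T$ as well. Thus Lemma \ref{lem:KP} applies with $u(U)=\bar w_\Gamma(U)e^{a|U|}$. Define $\Lambda_{G,W}$ as the series in \eqref{eq:mayer} for $w_{G-W}$. It converges uniformly on $\mathcal D$, and so it is analytic.

\medskip
\textbf{Step 2} Call a polymer \emph{cyclic} if the subgraph of $G$ which it induces contains a cycle, and \emph{tree-like} otherwise. We show that
\begin{equation}\label{eq:cyclic}
 \sum_{U\text{ cyclic}}\bar w_{G-W}(U)e^{2a|U|}\leq K .
\end{equation}
The left-hand side equals $\E\sum_{\mathcal F}\prod_{C\in\mathcal F}g(|C|)$, where $\mathcal F$ runs over the families of tree components whose union is a cyclic polymer.

Contract each member of such a family to a point. The closed edges inside the polymer then still contain a cycle, which may be a loop. Undoing the contraction gives a cycle $\gamma$ of $G-W$ with $r\geq1$ closed edges. The $r$ arcs between these edges are open, and they lie in distinct members $C_1,\ldots,C_r$ of $\mathcal F$. If the arcs have $j_1,\ldots,j_r\geq0$ edges, then $\gamma$ has length $\sum_i(j_i+1)$.

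Fix $\gamma$ and its arcs. Given $C_1,\ldots,C_r$, by \eqref{eq:Q} the expected sum over the other members of $\mathcal F$ is at most $\prod_i(1+\alpha)^{d|C_i|}$. This replaces each $g(|C_i|)$ by at most $h(|C_i|)$.

Now reveal $C_1,\ldots,C_r$ in turn. If an earlier component meets the $i$th arc, the contribution is zero. Otherwise the arc is open with conditional probability $s^{j_i}$. In that case $|C_i|$ is dominated by $\xi_0+\cdots+\xi_{j_i}$. So the contribution of $\gamma$ and its arcs is at most
\[
 \prod_{i=1}^rs^{j_i}\,\E h(\xi_0+\cdots+\xi_{j_i}).
\]
On a cycle of length $k$, the arcs are specified by one closed edge and the sequence $(j_i)$. By \eqref{eq:choice}, the cycle contributes at most $k\sigma^k\sum_{r\geq1}\alpha^r\leq k\sigma^k$. Finally, $\sum_kX_k(G)k\sigma^k\leq K$ by \eqref{eq:tame}, because $\sigma(d-1)<1$. This proves \eqref{eq:cyclic}.

\medskip
\textbf{Step 3} Let $\Lambda^\circ$ be the series in \eqref{eq:mayer} for the weights $w_G$, restricted to tree-like polymers. The weights in $\Lambda^\circ$ and in $\Lambda_{G,W}$ agree, except on cyclic polymers and on polymers within distance one of $W$. By \eqref{eq:pinned}, the terms of either series which involve a given polymer $U$ have total norm at most $\bar w(U)e^{2a|U|}$, with the corresponding $\bar w$. Hence \eqref{eq:KPcond} and \eqref{eq:cyclic} give
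\begin{equation}\label{eq:circ}
 \|\Lambda_{G,W}-\Lambda^\circ\|\leq K .
\end{equation}

\medskip
\textbf{Step 4} We lift $\Lambda^\circ$ to $\T$. Group its terms according to their support $U=\bigcup_iU_i$, which is connected, and write $\Lambda^\circ=\sum_U\Phi_G(U)$. For a polymer $V$ of $\T$, define $\Phi_\T(V)$ in the same way from $w_\T$. Its norm is at most
\[
 B(V)=\sum_{r\geq1}\frac1{r!}\sum_{V_1\cup\cdots\cup V_r=V}t(V_1,\ldots,V_r)\prod_{i=1}^r\bar w_\T(V_i).
\]
The function $B$ is invariant under the automorphisms of $\T$. By \eqref{eq:pinned} and \eqref{eq:KPcond},
\begin{equation}\label{eq:B}
 \sum_{V\ni o}B(V)e^{a|V|}\leq\alpha .
\end{equation}
We can therefore define $\Psi=\sum_{V\ni o}\Phi_\T(V)/|V|$.

For each vertex $v$ of $G$, fix a covering map $p_v$ from $\T$ onto the component of $v$ in $G$, with $p_v(o)=v$. Call $V$ \emph{faithful} for $p_v$ if $p_v$ maps it injectively onto a tree-like polymer. A tree-like polymer has the same weights $w$ and $\bar w$ as any faithful lift, because $G$ is $d$-regular.

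If $U$ is tree-like and $v\in U$, then $U$ has exactly one faithful lift $V\ni o$ under $p_v$. Lifting preserves the touching relation among the polymers inside $U$, so $\Phi_G(U)=\Phi_\T(V)$. Write $\Lambda^\circ=\sum_v\sum_{U\ni v}\Phi_G(U)/|U|$ and cancel these terms. We obtain
\begin{equation}\label{eq:diff}
 \Lambda^\circ-n\Psi=\sum_{U\text{ cyclic}}\Phi_G(U)-\sum_v\ \sum_{\substack{V\ni o\\ \text{not faithful for }p_v}}\frac{\Phi_\T(V)}{|V|}.
\end{equation}
We claim that both sums have norm at most
\[
 \mathcal E=\sum_v\ \sum_{\substack{V\ni o\\ \text{not faithful for }p_v}}B(V).
\]
This is clear for the second sum. For the first, use $|\varphi|\leq t$, and consider a tuple of tree-like polymers with cyclic union, together with a spanning tree of its touching graph. Choose $v\in U_1$, and lift $U_1$ under $p_v$ so that it contains $o$. Lift the other polymers one at a time along the spanning tree, making each lift touch the lift of its parent.

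The lifted tuple has the same weights, and its touching graph contains the same spanning tree. Together with $v$, it determines the original tuple. Its union is not faithful, since its image is cyclic. So each term of the bound for the first sum occurs as a separate term of $\mathcal E$. This proves the claim.

\medskip
\textbf{Step 5} It remains to show that $\mathcal E\leq K$. Choose $v$ uniformly, and let $p$ be the composition of $p_v$ with a uniform automorphism of $\T$ fixing $o$. By the invariance of $B$,
\[
 \mathcal E=n\sum_{V\ni o}B(V)\,\Prob(V\text{ is not faithful for }p).
\]
Suppose that $V$ is not faithful. Then some path of length $k\leq|V|$, with all vertices except possibly the last in $V$, is mapped once around a cycle of length $k$. Indeed, if $p$ is not injective on $V$, take a shortest path in $V$ whose ends have the same image. Otherwise, the image of $V$ induces an additional edge, and we take the path in $V$ between its ends followed by a lift of that edge.

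For each $k$ there are at most $d|V|^2$ possible paths. The image of a fixed path is a stationary non-backtracking walk, so it is uniform among the $N(d-1)^{k-1}$ non-backtracking walks of length $k$ in $G$. Exactly $2kX_k(G)$ of these go once around a cycle. Thus \eqref{eq:tame} gives
\[
 \Prob(V\text{ is not faithful for }p)\leq d|V|^2\sum_{k\leq|V|}\frac{2kX_k(G)}{N(d-1)^{k-1}}\leq\frac{K|V|^6}n .
\]
By \eqref{eq:B} we get $\mathcal E\leq K$. Together with \eqref{eq:circ} and \eqref{eq:diff}, this proves Lemma \ref{lem:key}.
\end{proof}

\subsection{The law of the percolated graph}

\begin{proof}[Proof of Proposition \ref{prop:census}]
Put $\Xi=\Lambda_{G,W}-\Lambda_{G',W'}$. By Lemma \ref{lem:key}, $e^\Xi$ is analytic on $\mathcal D$ and has norm at most $K$ there. For the small types write $z_T=e^{i\theta_T}$. Fix a smooth function $\chi$ on the resulting torus, with $\chi(0)=1$ and with support in $\{\max_T|\theta_T|\leq\delta/2\}$. Extending $\chi e^\Xi$ by zero, we have on the whole torus
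\begin{equation}\label{eq:cut}
 \chi\,Z_{G,W}=(\chi e^\Xi)\,Z_{G',W'} .
\end{equation}
By Cauchy's estimates, the derivatives of $\chi e^\Xi$ of each fixed order are bounded in $\mathcal A$, uniformly in $n$ and in the graphs. So its Fourier coefficients decay in norm faster than any power, with the same uniformity.

Expand these coefficients in the large variables. This gives $\chi e^\Xi=\sum_v\kappa(v)z^v$ for a complex measure $\kappa$ on the finitely supported vectors of $\mathbb Z^{\mathcal T}$. The decay just noted controls the small coordinates of $v$, and the weight in the norm of $\mathcal A$ controls the large ones. Hence
\[
 \sum_v(1+|v|)\,|\kappa(v)|\leq K .
\]
The Fourier coefficients of $\chi$ form a measure $\kappa_0$ with the same property and with total mass $\chi(0)=1$. Comparing coefficients in \eqref{eq:cut} gives
\[
 \kappa_0*P_{G,W}=\kappa*P_{G',W'} .
\]
In particular, $\kappa$ also has total mass one. Now apply Lemma \ref{lem:shift} to each side.
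\end{proof}

Let $\rho_n$ be the law of the census of percolation on a graph chosen according to $\mu$. We can apply Proposition \ref{prop:census} with an arbitrarily large constant. So Lemma \ref{lem:typical} gives, for each $A$ and uniformly over $A$-admissible pairs,
\begin{equation}\label{eq:rho}
 \|P_{G,W}-\rho_n\|_1\to0 .
\end{equation}

We now include the components with cycles. Consider the infinite connected $d$-regular graph with exactly one cycle, of length $j$. A \emph{decorated $j$-cycle} is the open component of that cycle, conditioned on the cycle being open.

For a finitely supported sequence $y$ of nonnegative integers, let $\pi_{n,y}$ be the law of the following unlabelled graph. It is the disjoint union of a forest whose census has law $\rho_n$ and, for each $j$, of $y_j$ decorated $j$-cycles, all chosen independently. Let $\langle F\rangle$ be the isomorphism class of $F$ after its isolated vertices are deleted. Put $b(M,y)=\lim_{k\to\infty}b_k(M,y)$.

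\begin{prop}\label{prop:perc}
If $(M_n)$ is tame and $F$ is percolation on $M_n$, then
\[
 \sum_y\big\|\Prob(\langle F\rangle\in\cdot\,,\ Y=y)-b(M_n,y)\,\pi_{n,y}\big\|_1\to0 .
\]
\end{prop}

\begin{proof}
Given $\varepsilon>0$, choose $k$ with $\sum_{j>k}Aj^2(d-1)^js^j\leq\varepsilon$. Under either of the two laws being compared, a cycle longer than $k$ occurs with probability at most $\varepsilon$.

The graph $M_n$ has a bounded number of cycles of length at most $k$. Reveal all components of $F$ which meet them, and let $W$ be their union. Then $\E|W|$ is bounded. So there is $A'\geq A$, independent of $n$, with $\Prob(|W|>A')\leq\varepsilon$.

Fix any radius. By tameness, for large $n$ the neighbourhoods of these cycles of that radius are disjoint, and they are isomorphic to the corresponding neighbourhoods in the infinite graphs above. Therefore, up to $o(1)$ in total variation, the revealed components with cycles are as follows. Their numbers are independent $\Bin(X_j(M_n),s^j)$ variables for $j\leq k$, and given these numbers they are independent decorated cycles.

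Given the revealed components, the rest of $F$ is percolation on $M_n-W$. Suppose that $|W|\leq A'$. Then the census of the rest has law within $o(1)$ of $\rho_n$, by \eqref{eq:rho}. The tree components inside $W$ add a vector $v$ with $|v|\leq A'$. By Lemma \ref{lem:shift} this changes the law by $o(1)$. So the full census has conditional law within $o(1)$ of $\rho_n$, whatever was revealed. The sum in the proposition is thus $O(\varepsilon)+o(1)$.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of part (i)]
Sample a graph from $\pi_{n,y}$, add isolated vertices until there are $n$ vertices, and pair the free half-edges uniformly. If the sample has more than $n$ vertices, use any fixed pairing instead. Let $\nu_{n,y}$ be the law of the resulting isomorphism class. The conditional law of $[M_n^s]$ given $F$ depends only on $\langle F\rangle$. So Proposition \ref{prop:perc} gives
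\begin{equation}\label{eq:mix}
 \Big\|\Prob([M_n^s]\in\cdot)-\sum_yb(M_n,y)\,\nu_{n,y}\Big\|_1\to0 .
\end{equation}

We identify $\nu_{n,y}$ by starting from a random graph. Put
\[
 p_k(y)=\prod_{j\leq k}\Prob\big(\Poi(\lambda_js^j)=y_j\big),\qquad p(y)=\lim_{k\to\infty}p_k(y).
\]
Since $\sum_j\lambda_js^j<\infty$, we have $p(y)>0$. If $y$ is supported on $\{1,\ldots,k\}$, then
\begin{equation}\label{eq:trunc}
 0\leq b_k(M,y)-b(M,y)\leq\sum_{j>k}X_j(M)s^j .
\end{equation}
As $k\to\infty$, the right-hand side tends to zero uniformly in $n$, both at $M=M_n$ and in $L^1(\mu)$. The Poisson limit of the cycle counts gives $\int b_k(\cdot,y)\,d\mu\to p_k(y)$. Hence also $\int b(\cdot,y)\,d\mu\to p(y)$.

Choose $k_n\to\infty$ so slowly that $\mu(\G_{k_n})\to1$. Let $\Omega_n(A)$ be the set of pairings in $\G_{k_n}$ which satisfy \eqref{eq:tame}. Its measure is at least $1-2/A-o(1)$. Every sequence chosen from these sets is tame, so Proposition \ref{prop:perc} holds uniformly on them. Letting $A\to\infty$, we see that the sum in that proposition tends to zero in $\mu$-mean.

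Let $M$ have law $\mu$, let $F$ be percolation on $M$, and fix $y$. We compute the measure $\Prob([M]\in\cdot\,,Y=y)$ in two ways. Conditioning on $M$ shows that it is within $o(1)$ of $b(\cdot,y)\mu$, where $\mu$ is now viewed as a law on isomorphism classes. On the other hand, given $F$, the pairing $M$ is a uniform completion of $F$. So the measure is also within $o(1)$ of $p(y)\nu_{n,y}$. It follows that
\begin{equation}\label{eq:nu}
 \Big\|\nu_{n,y}-\frac{b(\cdot,y)}{p(y)}\,\mu\Big\|_1\to0 .
\end{equation}

Let $R_{n,k}(M)$ be the product in \eqref{eq:main}. The thinning property of the Poisson law gives
\begin{equation}\label{eq:R}
 R_{n,k}(M)=\sum_y\frac{b_k(M_n,y)\,b_k(M,y)}{p_k(y)},
\end{equation}
where $y$ runs over the sequences supported on $\{1,\ldots,k\}$. For fixed $k$, by \eqref{eq:tame}, only a finite set of $y$ contributes, and this set does not depend on $n$.

Let $\varepsilon>0$. Since $\sum_jjX_j(M_n)s^j\leq K$, there is a finite set $\mathcal Y$ such that $\sum_{y\in\mathcal Y}b(M_n,y)\geq1-\varepsilon$ for all $n$. Take $k$ so large that every $y\in\mathcal Y$ is supported on $\{1,\ldots,k\}$. The terms with $y\notin\mathcal Y$ have total mass at most $\varepsilon$ in \eqref{eq:mix}. In \eqref{eq:R} their integral is $\sum_{y\notin\mathcal Y}b_k(M_n,y)+o(1)\leq\varepsilon+o(1)$. For each $y\in\mathcal Y$, by \eqref{eq:trunc} and \eqref{eq:nu}, the corresponding terms of \eqref{eq:mix} and of $R_{n,k}\mu$ agree in the limit $n\to\infty$ followed by $k\to\infty$. This proves \eqref{eq:main}.

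For fixed $k$, formula \eqref{eq:R} shows that $R_{n,k}$ is bounded uniformly in $n$. So $\mu(\mathcal P_n)\to0$ implies $\Prob(M_n^s\in\mathcal P_n)\to0$. For the converse, the term $y=0$ gives
\[
 R_{n,k}(M)\geq\exp\Big(-\frac1{1-s}\sum_{j\geq1}\big(X_j(M_n)+X_j(M)\big)s^j\Big).
\]
For $M\in\Omega_n(A')$ this is at least a positive constant which does not depend on $n$ or $k$. If $\Prob(M_n^s\in\mathcal P_n)\to0$, then \eqref{eq:main} gives $\mu(\mathcal P_n\cap\Omega_n(A'))\to0$. Letting $A'\to\infty$ proves \eqref{eq:contig}.
\end{proof}

\begin{proof}[Proof of part (ii)]
Now $s>1/(d-1)$. We must show that a total variation distance tends to its maximum, so we may pass to subsequences.

Suppose first that $X_j(M_n)\geq cn$ for some fixed $j$ and $c>0$. Then $M_n$ has linearly many edge-disjoint cycles of length $j$, and the property $X_j\geq\sqrt n$ separates the two laws. We may therefore assume that $X_j(M_n)=o(n)$ for every $j$.

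Let $H$ be the union of the components of $F$ which are not trees, and write $e(\cdot)$ for the number of edges. Counting isolated vertices as trees, we have
\[
 e(H)-|H|=e(F)-n+\#\{\text{tree components of }F\}.
\]
Let $\xi$ be the size of the cluster of $o$ in $\T$, which can now be infinite. For fixed $R$, the number of tree components with at most $R$ vertices has mean $(\E[1/\xi;\,\xi\leq R]+o(1))n$ and variance $O(n)$. Also $e(F)/n\to ds/2$ in probability. So, for each $\varepsilon>0$, with probability tending to one,
\[
 e(H)-|H|\geq(\beta-\varepsilon)n,\qquad\text{where }\beta=\frac{ds}2-1+\E[1/\xi].
\]

We check that $\beta>0$. Let $\vartheta>0$ be the probability that a given edge at $o$ begins an infinite open path, and put $q=(1-\vartheta)^{d-1}$. Then $\vartheta=s(1-q)$. In a finite tree the quantities $1-\deg(v)/2$ sum to one. So the mass transport principle on $\T$, with degrees taken in the open subgraph, gives
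\[
 \E[1/\xi]=\E\big[1-\tfrac12\deg(o);\ \xi<\infty\big]=(1-\vartheta)^d-\frac{dsq^2}2 .
\]
Hence, with $J\sim\Bin(d,\vartheta)$,
\[
 \beta=\frac{d\vartheta(1+q)}2-1+(1-\vartheta)^d=\E\max\Big(\frac J2-1,\,0\Big)>0 .
\]

Let $\mathcal P_n$ be the property of containing a copy of some subgraph $H'$ of $M_n$ with $e(H')-|H'|\geq\beta n/2$. We have shown that $\Prob(M_n^s\in\mathcal P_n)\to1$. If such an $H'$ has $l$ edges, then
\[
 \E_\mu\emb(H')\leq\frac{n^{|H'|}d^{2l}}{(N-1)(N-3)\cdots(N-2l+1)}\leq\frac{n^{|H'|}d^{2l}}{(m/3)^l}\leq K^nn^{-\beta n/2}.
\]
There are at most $2^{m+n}$ choices of $H'$. Therefore $\mu(\mathcal P_n)\to0$, and the proof of Theorem \ref{thm:main} is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pair}]
Let $s<1/(d-1)$. Let $E_n$ be sets of pairs of isomorphism classes, with sections $E_n(M)$ at first coordinate $[M]$. Suppose that $E_n$ has probability $o(1)$ for the independent pair. Then there are $\varepsilon_n\to0$ such that $\mu(E_n(M))\leq\varepsilon_n$ outside a set of $M$ of measure $o(1)$. For those $M\in\Omega_n(A)$ which satisfy this bound, $\Prob([M^s]\in E_n(M))\to0$ uniformly. Otherwise some tame sequence would violate \eqref{eq:contig}. So $E_n$ has probability at most $2/A+o(1)$ for the correlated pair, and $A$ is arbitrary. The opposite implication follows by exchanging the two laws.

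Let $s>1/(d-1)$. Since part (ii) holds for every sequence, it holds uniformly in the starting graph $M$. The law of $[M^s]$ depends only on $[M]$, so the separating property can be chosen as a function of $[M]$. The event that the second graph has this property separates the two laws.
\end{proof}

\end{document}
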